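\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dist}{\operatorname{dist}}

\title{Who met whom? Computing the likelihood of an iterative model of dense network formation in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Can the likelihood of a network formation game be computed when the network is seen at two dates and the meetings in between are not? We show that it can be approximated in time polynomial in the number of agents $N$, under three conditions: the network is dense, with externalities that act smoothly through averages; the number of rounds is $O(N^2)$; and the second observation is generated by the game. Our algorithm draws the unobserved meetings and decisions from their conditional distribution, with an average error smaller than any power of $1/N$. It delivers the likelihood and, in parametric models, the posterior of preferences, meeting probabilities and the number of rounds. Externalities may have any sign and any fixed strength. We need no potential function, stationarity or identification condition. The results cover games in which every local Markov chain on histories mixes exponentially slowly.
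\end{abstract}

\section{Introduction}

In iterative models of network formation, pairs of agents meet one after another and revise their links. \citet{APP} show that such a model, fitted to two observations of each network, can separate homophily in preferences from homophily in meetings. Their identification results concern the likelihood of the second observation given the first. This likelihood is a sum over every sequence of meetings and decisions that leads from one network to the other, and they cannot evaluate it. They also set data augmentation aside, because it requires draws of the unobserved sequence given the data. Their estimates therefore come from a likelihood-free method that involves a tolerance and a Gaussian approximation.

The obstacle is shared by related models. \citet{KS}, \citet{SKS} and \citet{CFIK} run Markov chains over the unobserved sequence. To our knowledge, no polynomial bound on the running time of these methods is known when externalities are strong. The stationary version of the model gives reason for pessimism: it is an exponential random graph \citep{Mele}, for which local Markov chains can need exponential time \citep{BBS}.

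In this paper, we remove the obstacle for dense networks. We assume that a pair's behavior depends on the rest of the network in the manner of a smooth function of averages, such as degrees or numbers of common friends divided by $N$. This is the usual scaling for large dense networks, and it keeps marginal utilities bounded. We also assume that the number of rounds is at most a fixed multiple of the number of pairs. Neither that multiple nor the externalities need be small, and the first network is arbitrary.

\paragraph{Overview of results} Suppose that the second network is generated by the game. Theorem \ref{thm:sample} shows that the entire unobserved history can then be drawn from its conditional distribution with $O_p(N^{5+\epsilon})$ elementary updates, for any fixed $\epsilon>0$. The expected error in total variation is smaller than any power of $1/N$. Theorem \ref{thm:lik} turns the sampler into a polynomial-time estimate of the likelihood, with any prescribed inverse-polynomial expected relative error. Theorem \ref{thm:post} approximates the exact posterior in a parametric model of fixed dimension. These guarantees are asymptotic in $N$. They do not cover sparse networks or second observations that are very unlikely under the model.

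\paragraph{Overview of the argument} The algorithm simulates the game and then makes the simulated history agree with the data one pair at a time. Whenever the next pair disagrees, it runs a Markov chain that preserves the agreements already reached, and checks again. We do not show that this chain mixes. Indeed, Proposition \ref{prop:slow} gives a game satisfying our assumptions in which all local samplers of the history mix exponentially slowly. The algorithm only needs the chain to forget the final state of one pair. We prove that it does so quickly by studying polynomials of bounded degree in the histories of the pairs. The chain has a spectral gap of order $N^{-o(1)}$ on such polynomials, and it preserves their degree up to an error of order $N^{-1/2+o(1)}$. Iterating these two facts shows that the slow modes of the chain are almost orthogonal to every polynomial of bounded degree.

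\paragraph{Related work} The closest rigorous result for networks is that of \citet{BNN}. They sample within a phase of an exponential random graph with nonnegative externalities, away from a critical set of parameters. Their target is a stationary distribution, whereas ours is a law on paths conditioned on every link of an observed network. \citet{HMRW} prove that annealing can succeed without worst-case mixing, and \citet{MW} sample posteriors in spiked matrix models with a guarantee that holds on average over the data. Our guarantee has both features, but it is obtained by a different argument. Several of our ingredients are known. Adding observations one at a time between Markov chain moves follows \citet{Chopin}, the acceptance rule is that of \citet{Barker}, and the passage from sampling to counting follows \citet{JVV}. Iterated Poincar\'e inequalities for dependent variables appear in \citet{GSS} and \citet{AKPS}, and one step uses a Bochner-type expansion in the spirit of \citet{BCDP}.

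\paragraph{Structure of the paper} Section \ref{sec:setup} describes the game. Section \ref{sec:sample} presents the sampler, Section \ref{sec:est} treats estimation, and Section \ref{sec:conc} closes. All proofs are in the Appendix.

\section{Setup}\label{sec:setup}

We use the game of \citet{APP}. There are $N\ge3$ agents, collected in $\cI$, and $d=N(N-1)$ ordered pairs, collected in $\mathcal M$. A directed network is an element $g$ of $\mathcal G=\{0,1\}^{\mathcal M}$. Covariates are fixed and left out of the notation.

In each round, if the current network is $g$, the pair $(i,j)$ meets with probability $\rho_{ij}(g)$. Agent $i$ then switches the link $g_{ij}$ with probability $F_{ij}(g)$ and keeps it otherwise. In applications, $F_{ij}(g)$ is the probability that the utility gain from switching exceeds a taste shock. We summarize a round by its \emph{mark} $a=(i,j,b)$, where $b=1$ indicates a switch, and we define the \emph{rates}
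\[
c_{(i,j,1)}(g)=d\,\rho_{ij}(g)F_{ij}(g),\qquad c_{(i,j,0)}(g)=d\,\rho_{ij}(g)\bigl(1-F_{ij}(g)\bigr).
\]
The game starts from an arbitrary known network $g^0$ and lasts $\tau$ rounds. Its transition matrix is $\Pi$, and its final network is $G$.

A \emph{dyad} is an unordered pair $e=\{i,j\}$, and its state is $g_e=(g_{ij},g_{ji})$. Let $\cD$ be the set of the $n=d/2$ dyads. For $S\subseteq\cD$, let $\cI(S)$ be the set of agents who belong to some dyad in $S$, and put $v(S)=|\cI(S)|$. Given networks $g$ and $g'$, let $g^A$ agree with $g'$ on the dyads in $A$ and with $g$ elsewhere. The mixed difference of a function $f$ in the dyads $S$ is
\[
\partial_S f(g,g')=\sum_{A\subseteq S}(-1)^{|A|}f(g^A).
\]
We call $f$ \emph{diffuse around} $R\subseteq\cI$ if
\begin{equation}\label{eq:diffuse}
\sup|\partial_Sf|\le C_{|S|}\,N^{-|\cI(S)\setminus R|}\qquad\text{for every }S\subseteq\cD,
\end{equation}
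where $C_0,C_1,\dots$ do not depend on $N$. Thus $f$ is bounded, and an interaction is damped by a factor $1/N$ for each agent outside $R$ that it involves.

\begin{assumption}[Diffuse externalities]\label{ass:diffuse}
All rates are positive, and $\log c_{(i,j,b)}$ is diffuse around $\{i,j\}$, with the same constants for all marks.
\end{assumption}

\begin{assumption}[Number of rounds]\label{ass:rounds}
$1\le\tau\le Td$ for a fixed constant $T$.
\end{assumption}

\citet{APP} impose Assumption \ref{ass:rounds} with $T=1$. Assumption \ref{ass:diffuse} can be checked with the following rules.

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item[(a)] A bounded function of $g_e$ is diffuse around $e$. A function that is diffuse around $R$ is diffuse around any larger set.
\item[(b)] Let $f_1,\dots,f_p$ be diffuse around $R$, with $p$ fixed. Let $\phi$ be smooth on a convex set containing the range of $(f_1,\dots,f_p)$, with $\phi$ and each of its derivatives bounded there uniformly in $N$. Then $\phi(f_1,\dots,f_p)$ is diffuse around $R$.
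\item[(c)] If each $f_l$, $l\in\cI$, is diffuse around $R\cup\{l\}$ with common constants, then $N^{-1}\sum_lf_l$ is diffuse around $R$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{app:closure}. \end{proof}

\begin{remark}[Parametric forms]\label{rmk:param}
Take the specification of \citet{APP}, with the indirect and popularity terms divided by $N$. Writing $\bar W_{ij}=(1,W_{ij}')'$, the gain to $i$ from having the link to $j$ is
\[
\beta_{ud}'\bar W_{ij}+\beta_{ur}'\bar W_{ij}\,g_{ji}
+\frac1N\sum_{l\ne i,j}\bigl(\beta_{un}'\bar W_{il}\,g_{jl}+\beta_{up}'\bar W_{jl}\,g_{li}\bigr),
\]
and $\rho_{ij}(g)\propto\exp(\gamma'W_{ij}+\delta g_{ij}+g_{ij}\psi'Z_{ij})$. With bounded covariates and logistic or normal shocks, Lemma \ref{lem:closure} gives Assumption \ref{ass:diffuse} uniformly over any bounded set of coefficients. The restriction $\beta_{un}=\beta_{up}$, which yields a potential, is unnecessary. The share of common friends $N^{-1}\sum_lg_{il}g_{lj}$ may also enter preferences, meetings or both.
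\end{remark}

\section{Sampling the unobserved meetings}\label{sec:sample}

\subsection{Statement of the problem}

A \emph{history} is a sequence of $\tau$ marks. Its probability is a product of $\tau$ known factors. The likelihood
\[
L(w)=(\Pi^\tau)_{g^0w}
\]
is the total probability of the histories that end at $w$. We want to compute $L(w)$ and to draw from $\mathbb H_w$, the law of the history given $G=w$.

\paragraph{Notation} Running times count real arithmetic operations (including $\exp$ and $\log$), uniform random draws and evaluations of a rate. We fix a tuning constant $\epsilon>0$. Constants denoted $C$ may depend on $\epsilon$, on the constants in the assumptions, and on integers that are held fixed. They never depend on $N$, $g^0$ or $\tau$. A quantity is \emph{negligible} if, for every fixed $K$, it is at most $CN^{-K}$.

\subsection{The algorithm}

We first place the game in continuous time. Let $t=\tau/d$, and let each mark $a$ occur on $[0,t]$ at rate $c_a(g_s)$, where $g_s$ is the network at time $s$. The rates sum to $d$. The number of events is therefore Poisson with mean $\tau$, and given that it equals $\tau$, the ordered marks have the law of the history of the game.

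Next, we set the rates of a dyad to zero once it has had
\[
M=\bigl\lceil\log N/\sqrt{\log\log N}\,\bigr\rceil
\]
events. The \emph{record} $x_e$ of dyad $e$ lists the times and marks of its events. It determines the final state $Y_e=Y_e(x_e)$ of the dyad. Let $\mu$ be the law of $x=(x_e)_{e\in\cD}$ in this capped process, and write $|x_e|$ and $|x|$ for numbers of events.

Each dyad has four marks. Let $\nu$ be the law of a record in which these marks arrive independently at unit rate on $[0,t]$, conditioned on there being at most $M$ events. By the likelihood formula for point processes \citep{Bremaud}, the density of $\mu$ with respect to $\nu^{\cD}$ is proportional to $e^{H}$, where
\begin{equation}\label{eq:H}
H=\sum_{e\in\cD}H_e,\qquad
H_e(x)=\sum_{(s,a)\in x_e}\log c_a(g_{s-})-\int_0^{\sigma_e}\sum_{a\text{ of }e}c_a(g_s)\,ds .
\end{equation}
Here $\sigma_e$ is the time of the $M$-th event of $e$, or $t$ if there is none. Evaluating $H$ takes $O(N^4M)$ operations.

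Number the dyads $1,\dots,n$. An \emph{update at stage $k$} has three parts.
\begin{enumerate}
\item Choose a dyad $e$ uniformly.
\item Draw a record $z$ from $\nu$. If $e<k$, condition the draw on $Y_e(z)=Y_e(x_e)$.\footnote{To do so, draw the four counts of marks from a table of size $O(M^4)$, and then draw uniform times.}
\item Replace $x_e$ by $z$ with probability $\alpha_e(x,z)=\bigl[1+\exp\{H(x)-H(z,x_{-e})\}\bigr]^{-1}$.
\end{enumerate}
Such an update leaves $Y_{<k}=(Y_1,\dots,Y_{k-1})$ unchanged. A \emph{run} consists of $m=\lceil N^{2+\epsilon}\rceil$ updates.

\begin{algorithm}
\caption{Drawing a history that ends at $w$}\label{alg}
\begin{algorithmic}
\Repeat\Comment{each repetition is a \emph{pass}}
\State draw $x\sim\mu$ by simulating the capped process from $g^0$
\For{$k=1,\dots,n$}
\While{$Y_k(x_k)\ne w_k$}
\State apply a run at stage $k$ to $x$
\EndWhile
\EndFor
\Until{$|x|=\tau$}
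\State return the marks of $x$ in chronological order
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy and running time}

Let $\widehat{\mathbb H}_w$ be the law of the output of Algorithm \ref{alg}, where failure to stop counts as a separate outcome.

\begin{theorem}\label{thm:sample}
Suppose that Assumptions \ref{ass:diffuse} and \ref{ass:rounds} hold, and apply Algorithm \ref{alg} to the final network $G$ of the game. Then:
\begin{enumerate}
\item[(a)] $\E\,\|\widehat{\mathbb H}_G-\mathbb H_G\|_{TV}$ is negligible.
\item[(b)] For every $B\ge1$, the probability of using more than $BN^{5+\epsilon}$ updates and simulations is at most $C/B$ plus a negligible term.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:sample}. \end{proof}

The theorem rests on the next result, which says that one run is enough to forget the record of any single dyad. Let $P_k$ be the transition operator of an update at stage $k$.

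\begin{proposition}\label{prop:relax}
Under Assumptions \ref{ass:diffuse} and \ref{ass:rounds},
\[
\bigl\|P_k^mf-\E_\mu[f\mid Y_{<k}]\bigr\|_{L^2(\mu)}
\]
is negligible, uniformly over stages $k$ and over functions $f$ of a single record with $|f|\le1$.
\end{proposition}
\begin{proof} See Appendix \ref{app:relax}. \end{proof}

\begin{remark}[Continuous-time models and missing links]
Only the conditioning on $|x|=\tau$ uses the fact that the rates sum to $d$. Consider any continuous-time model, observed over a bounded interval, in which the log switching rate of each link is diffuse around its dyad. Give the marks $(i,j,0)$ unit rate. A single pass then draws the path given its endpoint, with negligible average error and $O_p(N^{4+\epsilon})$ updates. This includes the actor-oriented models of \citet{SKS} when actors move at constant rates of order $N$ and their gains from switching are diffuse. The proofs also allow a fixed set of links to be missing from the second observation: let $Y_e$ be the observed part of the final state of $e$.
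\end{remark}

\subsection{Slow mixing of local samplers}

One might hope to derive Theorem \ref{thm:sample} from a mixing time bound for an ordinary data augmentation chain. No such bound holds under our assumptions. Call a Markov chain on histories \emph{local} if each step deletes at most $d/2000$ rounds and inserts the same number.

\begin{proposition}\label{prop:slow}
There is a game satisfying Assumptions \ref{ass:diffuse} and \ref{ass:rounds}, with uniform meetings, logistic shocks and $\tau=d$, for which the following holds with probability tending to one over $G$. Every local Markov chain with stationary law $\mathbb H_G$ has an initial law from which it remains at total variation distance at least $1/4$ from $\mathbb H_G$ for $e^{d}/4$ steps.
\end{proposition}
\begin{proof} See Appendix \ref{app:slow}. \end{proof}

The game has two kinds of friendship, and a local chain cannot change the order in which the two kinds were formed. Algorithm \ref{alg} avoids this trap because it starts from a simulation of the game itself.

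\section{Estimation}\label{sec:est}

\subsection{Evaluating the likelihood}

Fix an integer $B$, and abandon a pass if any stage needs more than $B$ runs. For each $k\le n$, carry out $B$ passes up to the end of stage $k-1$. Let $\hat p_k$ be the fraction that are not abandoned and have $Y_k=w_k$. Carry out $B$ complete passes as well, and let $\hat r$ be the fraction that are not abandoned and have $|x|=\tau$. All passes are independent. Our estimate is
\[
\hat L(w)=\frac{\hat r\prod_{k=1}^n\hat p_k}{\chi},\qquad \chi=\frac{e^{-\tau}\tau^\tau}{\tau!}.
\]

\begin{theorem}\label{thm:lik}
Suppose that Assumptions \ref{ass:diffuse} and \ref{ass:rounds} hold. Fix $K\in\mathbb N$ and take $B=N^{2K+6}$. Then $\hat L(w)$ is computed in time polynomial in $N$ for every $w$, and
\begin{equation}\label{eq:L1}
\sum_{w\in\mathcal G}\E\,|\hat L(w)-L(w)|\le CN^{-K}.
\end{equation}
In particular, $\E\,|\hat L(G)/L(G)-1|\le CN^{-K}$.
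\end{theorem}
\begin{proof} See Appendix \ref{app:lik}. \end{proof}

\subsection{Estimation of preferences, meetings and the number of rounds}

Inference requires the likelihood at parameter values that did not generate the data. At those values $\hat L$ may have a large relative error. However, \eqref{eq:L1} controls the absolute error over all networks, and this is enough to compute the posterior.

\begin{assumption}[Parametric model]\label{ass:param}
For a fixed constant $K_0$, we observe $J\le N^{K_0}$ networks of $N$ agents, each at two dates. Given their first observations and covariates, they evolve independently under a common parameter $(\beta,\tau)\in\mathbb B\times\{1,\dots,\lfloor Td\rfloor\}$, where $\mathbb B$ is a fixed bounded box of fixed dimension. Assumption \ref{ass:diffuse} holds, and the log rates are Lipschitz in $\beta$, with constants that are uniform over networks and parameters and do not depend on $N$. The prior has density at least $N^{-K_0}$ with respect to Lebesgue measure times counting measure, and its mass on a box can be computed in polynomial time.
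\end{assumption}

The specification in Remark \ref{rmk:param} meets these conditions on the rates.

\begin{theorem}\label{thm:post}
Suppose that Assumption \ref{ass:param} holds, and fix $K\in\mathbb N$. There is an algorithm that runs in time polynomial in $N$ and returns a distribution for $(\beta,\tau)$ with the following property. Whichever value in the parameter space generated the data, the expected total variation distance between this distribution and the exact posterior is at most $CN^{-K}$.
\end{theorem}
\begin{proof} See Appendix \ref{app:post}. \end{proof}

The theorem allows $J=1$, and it makes no use of identification or asymptotic normality. If the data say little about whether homophily comes from preferences or from meetings, the computed posterior reproduces that uncertainty.

\section{Conclusion}\label{sec:conc}

With diffuse externalities and a bounded number of rounds per pair, the unobserved meetings in an iterative network formation game are not a barrier to polynomial-time inference. For data generated by the game, the history can be sampled, and the likelihood and the parametric posterior can be approximated to any fixed inverse-polynomial accuracy.

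We have not optimized the exponents, and the constants grow quickly with the strength of the externalities. We therefore make no claim about running times in small classrooms. Sparse networks, where one link can have a large effect on another, remain open.

\appendix
\section{Proofs of the main results}

\subsection{Proof of Lemma \ref{lem:closure}}\label{app:closure}

Part (a) follows from the definition.

For (b), fix $g$, $g'$ and $S$. Let $\tilde f:[0,1]^S\to\mathbb R^p$ be the multiaffine interpolation of $A\mapsto(f_1,\dots,f_p)(g^A)$. Up to sign, $\partial_S\phi(f_1,\dots,f_p)$ is the integral over the cube of the mixed derivative of $\phi\circ\tilde f$, taken once in each coordinate. By the chain rule, this derivative is a sum over partitions of $S$. Each term is a bounded derivative of $\phi$ times, for each block $A$, a mixed derivative in $A$ of a component of $\tilde f$. The latter is an average of values of $\pm\partial_Af_i$, so it is at most $CN^{-|\cI(A)\setminus R|}$ in absolute value. Since $\sum_A|\cI(A)\setminus R|\ge|\cI(S)\setminus R|$, we obtain \eqref{eq:diffuse}.

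For (c), at most $2|S|$ indices $l$ lie in $\cI(S)\setminus R$, and for these $|\partial_Sf_l|\le CN^{1-|\cI(S)\setminus R|}$. For all other $l$, $|\partial_Sf_l|\le CN^{-|\cI(S)\setminus R|}$. Averaging gives the result. \qed

\subsection{Proof of Proposition \ref{prop:relax}}\label{app:relax}

Fix the stage $k$. Norms, inner products and distances are those of $L^2(\mu)$ unless marked otherwise. We write $X\lesssim X'$ for $X\le e^{CM}X'$, and note that $e^{CM}=N^{o(1)}$. Sets of dyads have bounded size throughout. Mixed differences $\partial_S$ of functions of records are defined as for networks.

Let $E_e$ integrate $x_e$ against $\nu$. Put
\[
\Delta_e=I-E_e,\qquad \Delta_S=\prod_{e\in S}\Delta_e,\qquad [f]_j^2=\sum_{|S|=j}\|\Delta_Sf\|^2 ,
\]
so that $[f]_0=\|f\|$. The \emph{polynomials of degree at most $D$} form the closed subspace $\cV_D=\{f:[f]_{D+1}=0\}$. It contains every square-integrable function of at most $D$ records.

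Let $\kappa_e(x_e,dz)$ be the proposal law for dyad $e$. Let $O_e$ integrate the $e$-th argument against $\kappa_e$, and put $U_e=I-O_e$ and $O_S=\prod_{e\in S}O_e$. Thus $O_e$ is conditional expectation under $\nu$ given $Y_e$ if $e<k$, and $O_e=E_e$ otherwise. The operators $E_e$ and $O_e$, $e\in\cD$, are commuting orthogonal projections of $L^2(\nu^\cD)$. Let $\cW$ be the space of functions of $Y_{<k}$, which is the common kernel of the $U_e$, and let $\cW_D=\cW\cap\cV_D$.

We have $P_k=I-\cL/n$, where $\cL=\sum_e\cL_e$ and
\[
\cL_ef(x)=\int\alpha_e(x,z)\,\bigl[f(x)-f(z,x_{-e})\bigr]\,\kappa_e(x_e,dz).
\]
The proof has seven steps.

\medskip\noindent\textit{Step 1: basic bounds.}

Put $\omega(e,A)=N^{-|\cI(A)\setminus e|}$. There are $O(N^{2-i})$ dyads with $i$ agents in $\cI(A)$. There are $O(N^i)$ sets $A$ of a given size with $i$ agents outside $e$. Hence, for nonempty $A$ and fixed $j$,
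\begin{equation}\label{eq:count}
\sum_e\omega(e,A)\le CN^{2-v(A)},\qquad \sum_{A:\,|A|=j}\omega(e,A)\le C .
\end{equation}
In particular, the symmetric matrix $\omega_{ee'}=\omega(e,\{e'\})$ has bounded row sums, and so it has bounded operator norm.

Both $c_a$ and $\log c_a$ are diffuse around the dyad of $a$, and the state of a dyad at any time depends only on its own record. So \eqref{eq:H} gives $|\partial_SH_e|\le CM\omega(e,S)$ when $e\notin S$. The same bound holds when $e\in S$, because then $|\partial_SH_e|\le2\sup|\partial_{S\setminus\{e\}}H_e|$. Summing over $e$,
\begin{equation}\label{eq:dH}
|\partial_SH|\le CMN^{2-v(S)}\qquad(S\ne\emptyset).
\end{equation}
Changing one record thus changes $H$ by at most $CM$. Writing $\mu_{-S}$ for the law of the records outside $S$, we obtain the comparison of measures
\begin{equation}\label{eq:compare}
\nu^S\otimes\mu_{-S}\lesssim\mu\lesssim\nu^S\otimes\mu_{-S}.
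\end{equation}
It follows that $E_e$ and $O_e$ have norm $\lesssim1$ on $L^2(\mu)$. We also have $\alpha_e\gtrsim1$. The logistic function has bounded derivatives of all orders, so \eqref{eq:dH} and the argument for Lemma \ref{lem:closure}(b) give
\begin{equation}\label{eq:dalpha}
|\partial_A\alpha_e(\cdot,z)|\le CM^{|A|}\omega(e,A)\lesssim\omega(e,A)\qquad(e\notin A).
\end{equation}

Let $p$ and $p'$ be the values of $d\mu/d\nu^\cD$ at $x$ and at $(z,x_{-e})$. The measure $\nu(dx_e)\kappa_e(x_e,dz)$ is symmetric, and $p\,\alpha_e=pp'/(p+p')$. Hence $\cL_e$ is self-adjoint, and
\[
\langle f,\cL_ef\rangle=\frac12\iint\frac{pp'}{p+p'}\,\bigl[f(x)-f(z,x_{-e})\bigr]^2\,\kappa_e(x_e,dz)\,\nu^\cD(dx).
\]
The inequality $\frac{pp'}{p+p'}(u-u')^2\le pu^2+p'u'^2$ bounds this from above. The bounds $\alpha_e\gtrsim1$ and \eqref{eq:compare} bound it from below. We get
\begin{equation}\label{eq:form}
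\|U_ef\|^2\lesssim\langle f,\cL_ef\rangle\le\|f\|^2 .
\end{equation}
The spectrum of $\cL$ therefore lies in $[0,n]$, and its kernel is $\cW$.

\medskip\noindent\textit{Step 2: the unconditional law satisfies}
\begin{equation}\label{eq:poincare}
\operatorname{Var}_\mu f\lesssim[f]_1^2 .
\end{equation}

It suffices to treat bounded $f$. Let $\lambda_a(s)$ be the intensity of mark $a$ under $\mu$. It equals $c_a(g_{s-})$ until the dyad of $a$ reaches the cap, and zero afterwards. Let $\tilde N_a$ be the counting process of $a$ minus its integrated intensity. By martingale representation for point processes \citep{Bremaud},
\[
f-\E f=\sum_a\int_0^t\xi_a(s)\,d\tilde N_a(s).
\]
Here $\xi_a(s)$ is the expectation of $f$ given the past and an event $a$ at time $s$, minus its expectation given the same past and no event at $s$. We set $\xi_a(s)=0$ if $\lambda_a(s)=0$. With $\Phi(s)=\sum_a\E\,\xi_a(s)^2$, the isometry for these integrals gives
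\[
\operatorname{Var}_\mu f=\sum_a\E\int_0^t\lambda_a\xi_a^2\,ds\le C\int_0^t\Phi(s)\,ds.
\]

Fix $s$, a mark $a$ of a dyad $e$, and a past with $\lambda_a(s)>0$. Let $\E_s$ be expectation given this past and no event at $s$. Inserting the event $(s,a)$ changes later intensities from $\lambda_{a'}$ to some $\lambda'_{a'}$. The insertion affects only the state and the event count of $e$, and it can only bring the cap forward. For a mark $a'$ of a dyad $e'$, we therefore have
\[
\lambda'_{a'}\le C\lambda_{a'},\qquad|\lambda'_{a'}-\lambda_{a'}|\le C\omega_{ee'}.
\]
By Girsanov's theorem for point processes \citep{Bremaud}, the likelihood ratio of the events in $(s,u]$, with and without the insertion, is the martingale
\[
\Lambda_u=1+\sum_{a'}\int_s^u\Lambda_{u'-}\,(\lambda'_{a'}/\lambda_{a'}-1)\,d\tilde N_{a'}(u'),
\]
where terms with $\lambda_{a'}=0$ are omitted. Nonzero intensities are bounded below, so $\sum_{a'}(\lambda'_{a'}-\lambda_{a'})^2/\lambda_{a'}\le C$. The isometry and Gronwall's inequality then give $\E_s\Lambda_u^2\le C$.

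Put $\nabla_{s,a}f(x)=1\{|x_e|<M\}\,[f(x+(s,a))-f(x)]$, where $x+(s,a)$ is $x$ with the event inserted. Since $\Lambda_t=0$ when $|x_e|=M$,
\begin{align*}
\xi_a(s)&=\E_s[\Lambda_t\nabla_{s,a}f]+\E_s[(\Lambda_t-1)f]\\
&=\E_s[\Lambda_t\nabla_{s,a}f]+\E_s\int_s^t\Lambda_u\sum_{a'}(\lambda'_{a'}-\lambda_{a'})\,\xi_{a'}(u)\,du .
\end{align*}
The second line uses the isometry again. By the Cauchy--Schwarz inequality,
\[
\xi_a(s)^2\le C\,\E_s(\nabla_{s,a}f)^2+C\int_s^t\E_s\Bigl(\sum_{a'}\omega_{ee'}|\xi_{a'}(u)|\Bigr)^2du .
\]
Sum over $a$, take expectations, and use the bound on the norm of $(\omega_{ee'})$. With $\Psi(s)=\sum_a\E(\nabla_{s,a}f)^2$, this gives $\Phi(s)\le C\Psi(s)+C\int_s^t\Phi$. By Gronwall's inequality, $\int_0^t\Phi\le C\int_0^t\Psi$.

Finally, $\nabla_{s,a}f=\nabla_{s,a}\Delta_ef$ for the marks $a$ of $e$. For $\phi\ge0$, Mecke's identity for the Poisson process reads
\[
\sum_{a\text{ of }e}\int_0^t\!\!\int1\{|z|<M\}\,\phi(z+(s,a))\,\nu(dz)\,ds=\int|z|\,\phi(z)\,\nu(dz)\le M\int\phi\,d\nu .
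\]
Apply this to $(\Delta_ef)^2$ as a function of $x_e$, and use \eqref{eq:compare}. We obtain $\int_0^t\Psi\lesssim[f]_1^2$, which proves \eqref{eq:poincare}.

\medskip\noindent\textit{Step 3: for every $f$ and fixed $D$,}
\begin{equation}\label{eq:approx}
\dist(f,\cV_D)\lesssim[f]_{D+1}.
\end{equation}

Define $\Gamma_Sf(x_S)=\int\Delta_Sf(x_S,z_{-S})\,\mu(dz)$. This function has $\nu$-mean zero in each of its arguments. Write $\|\cdot\|_\nu$ for its norm in $L^2(\nu^S)$. Apply \eqref{eq:poincare} to $z\mapsto\Delta_Sf(x_S,z_{-S})$, integrate over $x_S\sim\nu^S$, and use \eqref{eq:compare}. This gives
\[
\|\Delta_Sf\|^2\lesssim\|\Gamma_Sf\|_\nu^2+\sum_{e\notin S}\|\Delta_{S\cup\{e\}}f\|^2 .
\]
Summing over $|S|=0,1,\dots,D$ in turn, we get
\begin{equation}\label{eq:iter}
\|f\|^2\lesssim\sum_{|S|\le D}\|\Gamma_Sf\|_\nu^2+[f]_{D+1}^2 .
\end{equation}
If $\phi$ is a function of $x_S$ with $\nu$-mean zero in each argument, then
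\begin{equation}\label{eq:triangular}
\Gamma_S\phi=\phi,\qquad\Gamma_{S'}\phi=0\quad\text{for }S'\not\subseteq S .
\end{equation}
Start from $h=f$. For $j=D,D-1,\dots,0$, replace $h$ by $h-\sum_{|S|=j}\Gamma_Sh$. By \eqref{eq:triangular}, the final $h$ has $\Gamma_Sh=0$ for all $|S|\le D$. Moreover $f-h\in\cV_D$, so $[h]_{D+1}=[f]_{D+1}$. Applying \eqref{eq:iter} to $h$ proves \eqref{eq:approx}.

\medskip\noindent\textit{Step 4: for $f\in\cV_D$ and $j\le D$,}
\begin{equation}\label{eq:bernstein}
[f]_j\lesssim\|f\| .
\end{equation}

Let $\Theta_e=I-\E_\mu[\,\cdot\mid x_{-e}]$. This is an orthogonal projection, and \eqref{eq:compare} gives $\|\Delta_ef\|\lesssim\|\Theta_ef\|\le\|\Delta_ef\|$.

Let $e\ne e'$, and let $u$ be a function that does not depend on $x_{e'}$. Then $\Theta_{e'}\Theta_eu=-\Theta_{e'}\E_\mu[u\mid x_{-e}]$. By \eqref{eq:dH}, changing $x_{e'}$ multiplies the conditional density of $x_e$ by $1+O(M\omega_{ee'})$. It therefore changes $\E_\mu[u\mid x_{-e}]$ by at most $CM\omega_{ee'}\E_\mu[\,|u|\mid x_{-e}]$. Hence
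\begin{equation}\label{eq:cross}
\|\Theta_{e'}\Theta_eu\|\lesssim\omega_{ee'}\|u\| .
\end{equation}

For arbitrary $f$, put $u=\Delta_eE_{e'}f$, $u'=\Delta_{e'}E_ef$ and $h=\Delta_e\Delta_{e'}f$. Then $\Theta_ef=\Theta_eu+\Theta_eh$ and $\Theta_{e'}f=\Theta_{e'}u'+\Theta_{e'}h$, so
\[
\langle\Theta_ef,\Theta_{e'}f\rangle=\langle\Theta_{e'}\Theta_eu,\Theta_{e'}f\rangle+\langle h,\Theta_e\Theta_{e'}u'\rangle+\langle\Theta_eh,\Theta_{e'}h\rangle .
\]
We have $\|u\|,\|h\|\lesssim\|\Delta_ef\|$ and $\|u'\|\lesssim\|\Delta_{e'}f\|$. By \eqref{eq:cross},
\[
|\langle\Theta_ef,\Theta_{e'}f\rangle|\lesssim\omega_{ee'}\|\Delta_ef\|\,\|\Delta_{e'}f\|+\|\Delta_e\Delta_{e'}f\|^2 .
\]
Summing over $e\neq e'$ and adding the diagonal terms gives $\|\sum_e\Theta_ef\|\lesssim[f]_1+[f]_2$. Therefore
\[
[f]_1^2\lesssim\Bigl\langle f,\sum_e\Theta_ef\Bigr\rangle\lesssim[f]_0\,\bigl([f]_1+[f]_2\bigr).
\]
Apply this to each $\Delta_Sf$ with $|S|=j-1$, and sum using $\Delta_e^2=\Delta_e$ and the Cauchy--Schwarz inequality. We obtain
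\[
[f]_j^2\lesssim[f]_{j-1}\bigl([f]_{j-1}+[f]_j+[f]_{j+1}\bigr).
\]
Thus $[f]_{j+1}\lesssim[f]_j$ implies $[f]_j\lesssim[f]_{j-1}$. If $f\in\cV_D$, then $[f]_{D+1}=0$, and downward induction gives \eqref{eq:bernstein}.

\medskip\noindent\textit{Step 5: $\cL$ has a spectral gap on polynomials. For $f\in\cV_D$,}
\begin{equation}\label{eq:gap}
\dist(f,\cW_D)^2\lesssim\langle f,\cL f\rangle .
\end{equation}

Repeat the construction in Step 3, now subtracting $O_S\Gamma_Sh$ in place of $\Gamma_Sh$. Each subtracted function lies in $\cW_D$ and has $\nu$-mean zero in each argument in $S$. By \eqref{eq:triangular}, we obtain $h\in\cV_D$ with $f-h\in\cW_D$ and $O_S\Gamma_Sh=0$ for all $|S|\le D$. In particular, $U_eh=U_ef$.

For commuting orthogonal projections, $I-O_S\le\sum_{e\in S}U_e$. For $e\in S$, the operator $U_e$ commutes with $\Gamma_S$. Using Jensen's inequality and \eqref{eq:compare},
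\[
\|\Gamma_Sh\|_\nu^2\le\sum_{e\in S}\|\Gamma_SU_ef\|_\nu^2\lesssim\sum_{e\in S}\|\Delta_SU_ef\|^2 .
\]
Since $U_ef\in\cV_D$, the bounds \eqref{eq:iter}, \eqref{eq:bernstein} and \eqref{eq:form} now give
\[
\|h\|^2\lesssim\sum_e\sum_{j\le D}[U_ef]_j^2\lesssim\sum_e\|U_ef\|^2\lesssim\langle f,\cL f\rangle .
\]

\medskip\noindent\textit{Step 6: $\cL$ almost preserves degree.}

Let $v_j$ be the least integer $v$ with $\binom v2\ge j$, so that any $j$ dyads involve at least $v_j$ agents. We have $v_2=3$ and $v_j\to\infty$. We claim that, for $f\in\cV_D$ and fixed $j\ge1$,
\begin{equation}\label{eq:invariant}
\dist(\cL f,\cV_{D+j-1})^2\lesssim N^{2-v_{j+1}}\|f\|^2 .
\end{equation}
By \eqref{eq:approx}, it suffices to bound $[\cL f]_{D+j}^2$.

We use three elementary facts. First, $\Delta_S\phi(x)=\int\partial_S\phi(x,x')\,\nu^\cD(dx')$. Second, $\partial_S\phi=\partial_S\Delta_S\phi$. Third, the product rule for differences gives
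\[
|\partial_S(\phi\phi')|\le\sum_{A\sqcup A'=S}\bigl(\sup|\partial_A\phi|\bigr)\,|\partial_{A'}\phi'| .
\]
Let $e\notin S$, and apply these facts inside the integral that defines $\cL_ef=\cL_e\Delta_ef$, with $\phi=\alpha_e$. The factor $\partial_{A'}\phi'$ is a signed sum of boundedly many values of $\Delta_{A'\cup\{e\}}f$. In each of them, some records in $A'$ are redrawn from $\nu$, and $x_e$ may be redrawn from $\kappa_e$. These redraws preserve $\nu^{A'\cup\{e\}}$. So \eqref{eq:compare} and \eqref{eq:dalpha} give
\begin{equation}\label{eq:leibniz}
\|\Delta_S\cL_ef\|\lesssim\sum_{\substack{A\sqcup A'=S\\|A'|\le D-1}}\omega(e,A)\,\|\Delta_{A'\cup\{e\}}f\|\qquad(e\notin S).
\end{equation}
Larger sets $A'$ do not appear because $f\in\cV_D$.

Now let $|S|=D+j$, and split $\Delta_S\cL f$ according to whether $e\in S$. For $e\notin S$, every set $A$ in \eqref{eq:leibniz} has at least $j+1$ dyads. The Cauchy--Schwarz inequality and the first bound in \eqref{eq:count} give
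\[
\Bigl\|\sum_{e\notin S}\Delta_S\cL_ef\Bigr\|^2\lesssim N^{2-v_{j+1}}\sum_{A\sqcup A'=S}\;\sum_{e\notin S}\omega(e,A)\,\|\Delta_{A'\cup\{e\}}f\|^2 .
\]
For $e\in S$, we have $\|\Delta_S\cL_ef\|\lesssim\|\Delta_{S\setminus\{e\}}\cL_ef\|$, and we apply \eqref{eq:leibniz} to $S\setminus\{e\}$. Now $|A|\ge j$, so $\omega(e,A)=N^{2-v(A\cup\{e\})}\le N^{2-v_{j+1}}$. There are only $D+j$ such dyads $e$, and hence
\[
\Bigl\|\sum_{e\in S}\Delta_S\cL_ef\Bigr\|^2\lesssim N^{2-v_{j+1}}\sum_{e\in S}\;\sum_{A\sqcup A'=S\setminus\{e\}}\omega(e,A)\,\|\Delta_{A'\cup\{e\}}f\|^2 .
\]
Sum both displays over $S$. For fixed $e$ and $A'$, the sum of $\omega(e,A)$ over $A$ is bounded, by the second part of \eqref{eq:count}. Therefore $[\cL f]_{D+j}^2\lesssim N^{2-v_{j+1}}\sum_{i\le D}[f]_i^2$, and \eqref{eq:bernstein} gives \eqref{eq:invariant}.

\medskip\noindent\textit{Step 7: slow modes are almost orthogonal to polynomials.}

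Let $\eta=N^{-\epsilon/2}$, and let $Q$ be the spectral projection of $\cL$ on $(0,\eta]$. Put
\[
\vartheta_D=\sup\{\|Qf\|:f\in\cV_D,\ \|f\|\le1\}\le1 .
\]
Fix $K\in\mathbb N$, and choose $j$ with $v_{j+1}\ge2K+4$. Take $f\in\cV_D$ with $\|f\|\le1$, and let $q$ be its orthogonal projection on $\cW_D$.

By \eqref{eq:gap}, the compression of $\cL$ to the orthogonal complement of $\cW_D$ in $\cV_D$ has an inverse of norm $\lesssim1$. The range of $\cL$ is orthogonal to $\cW_D$. So there is $\phi\in\cV_D$, with $\|\phi\|\lesssim1$, such that the projection of $\cL\phi$ on $\cV_D$ equals $f-q$. Write
\[
f=q+\cL\phi+\zeta .
\]
Then $\|\zeta\|=\dist(\cL\phi,\cV_D)\lesssim N^{-1/2}$, by \eqref{eq:invariant} with $1$ in place of $j$. Moreover,
\[
\dist(\zeta,\cV_{D+j-1})=\dist(\cL\phi,\cV_{D+j-1})\lesssim N^{-K-1}.
\]
We have $Qq=0$ and $\|Q\cL\phi\|\le\eta\|Q\phi\|\le\eta\,\vartheta_D\|\phi\|$. Splitting $\zeta$ into its projection on $\cV_{D+j-1}$ and a remainder, we find
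\[
\vartheta_D\le e^{CM}\bigl(\eta\,\vartheta_D+N^{-1/2}\vartheta_{D+j-1}+N^{-K-1}\bigr).
\]
Since $e^{CM}=N^{o(1)}$, it follows that for each fixed $D$ and all large $N$,
\[
\vartheta_D\le N^{-1/3}\vartheta_{D+j-1}+N^{-K}.
\]
Applying this $3K$ times, starting from $D=1$, gives $\vartheta_1\le(3K+1)N^{-K}$. Thus $\vartheta_1$ is negligible.

Finally, let $f$ be as in the proposition, so that $f\in\cV_1$ and $\|f\|\le1$. The projection of $f$ on the kernel of $\cL$ is $\E_\mu[f\mid Y_{<k}]$. By the spectral theorem,
\[
\bigl\|P_k^mf-\E_\mu[f\mid Y_{<k}]\bigr\|\le\vartheta_1+(1-\eta/n)^m\le\vartheta_1+\exp(-N^{\epsilon/2}),
\]
which is negligible. \qed

\subsection{Proof of Theorem \ref{thm:sample}}\label{app:sample}

\noindent\textit{Step 1: the cap has a negligible effect.}

In the uncapped process, the number of events of a dyad is stochastically dominated by a Poisson variable with bounded mean. The capped and uncapped processes can be coupled to agree unless some dyad has $M$ events. This has probability at most $nC^M/M!$, which is negligible because $M\log M/\log N\to\infty$. In the uncapped process, the event $\{Y=w,|x|=\tau\}$ has probability $\chi L(w)$. Hence
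\begin{equation}\label{eq:cap}
\sum_w\bigl|\mu(Y=w,|x|=\tau)-\chi L(w)\bigr|\quad\text{is negligible.}
\end{equation}
By Stirling's formula, $1/\chi\le e\sqrt\tau\le CN$. So $1/\mu(|x|=\tau)\le CN$ for large $N$. For the same reason, the law of the ordered marks under $\mu(\cdot\mid|x|=\tau)$ is at negligible total variation distance from the law of the history of the game.

\medskip\noindent\textit{Step 2: one pass.}

Fix $w$. Put $\mu_k=\mu(\cdot\mid Y_{<k}=w_{<k})$ and $f_k=1\{Y_k=w_k\}$, and define
\[
p_k(w)=\mu_k(Y_k=w_k),\qquad\delta_k(w)=\|P_k^mf_k-p_k(w)\|_{L^1(\mu_k)} .
\]
Let $\bar\E$ average over $w$ drawn from the law of $Y$ under $\mu$. Given $w_{<k}$, each of the four values of $w_k$ has probability $p_k$. Therefore
\begin{equation}\label{eq:average}
\bar\E\,\frac1{p_k}=4,\qquad
\bar\E\,\frac{\delta_k}{p_k}=\sum_y\bigl\|P_k^m1\{Y_k=y\}-\mu(Y_k=y\mid Y_{<k})\bigr\|_{L^1(\mu)} .
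\end{equation}
The last quantity is negligible by Proposition \ref{prop:relax}.

In an \emph{ideal} pass, each run at stage $k$ is replaced by an exact independent draw from $\mu_k$. An ideal pass enters stage $k$ with law $\mu_k$, makes $(1-p_k)/p_k$ runs there on average, and ends with law $\mu(\cdot\mid Y=w)$. The \emph{transcript} of a pass is the list of outcomes of its comparisons. It determines the number of runs.

Consider the hybrid pass in which the first $i$ runs are ideal and the rest are actual. Hybrids $i-1$ and $i$ differ only in run $i$. Condition on the transcript before that run, and suppose that the run is at stage $k$. The state entering it has density $(1-f_k)/(1-p_k)$ with respect to $\mu_k$. Since $P_k$ is reversible for $\mu_k$, an actual run produces the density $(1-P_k^mf_k)/(1-p_k)$. This law is at total variation distance $\delta_k/(2(1-p_k))$ from $\mu_k$.

Now sum over $i$. The ideal pass stops almost surely, so the hybrids converge to it. The joint laws of the transcript and the final state, in the actual and ideal passes, therefore differ by at most
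\begin{equation}\label{eq:pass}
\varepsilon(w)=\sum_k\frac{1-p_k}{p_k}\cdot\frac{\delta_k}{2(1-p_k)}=\sum_k\frac{\delta_k}{2p_k}.
\end{equation}
The same bound holds for a pass stopped at an earlier stage. By \eqref{eq:average}, $\bar\E\,\varepsilon$ is negligible.

\medskip\noindent\textit{Step 3: repeated passes.}

Let $r(w)=\mu(|x|=\tau\mid Y=w)$. If $r(w)>0$, the algorithm with ideal passes makes $1/r(w)$ passes on average and ends with an exact draw from $\mu(\cdot\mid Y=w,|x|=\tau)$. By Wald's identity, its expected number of runs and simulations is at most $r(w)^{-1}\sum_k1/p_k(w)$. The hybrid argument, applied across passes, shows that the actual and ideal algorithms differ by at most $\varepsilon(w)/r(w)$ in the joint law of transcript and output.

Draw $w$ with probability
\[
\mu(Y=w\mid|x|=\tau)=\frac{\mu(Y=w)\,r(w)}{\mu(|x|=\tau)} .
\]
The factor $r(w)$ cancels when we average. The average error is at most $CN\,\bar\E\,\varepsilon$, which is negligible. By \eqref{eq:average}, the ideal algorithm makes at most $CN\cdot4n\le CN^3$ runs and simulations on average.

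By Step 1, the joint law of this $w$ and the ideal output is at negligible distance from the joint law of $G$ and the true history. So the joint law of $G$ and the actual output is also at negligible distance from the latter. This is (a). Part (b) follows from Markov's inequality for the ideal algorithm, since a run has $m\le2N^{2+\epsilon}$ updates. \qed

\subsection{Proof of Proposition \ref{prop:slow}}\label{app:slow}

Split $\mathcal M$ into two sets $\mathcal M_1$ and $\mathcal M_2$ of size $n$. Let $y(g)\in[0,1]^2$ be the pair of link densities in these sets. Consider the discs of radii $0.02$ and $0.04$ centered at $y^*=(0.2,0.1)$. Let $\phi:\mathbb R^2\to[0,1]$ be smooth, equal to one on the inner disc and zero outside the outer one. Every agent has utility $u(g)=-6d\,\phi(y(g))$, and $g^0$ is empty. For $(i,j)\in\mathcal M_l$, with $s=1-2g_{ij}$ and $\mathbf e_l$ the $l$-th unit vector, the gain from switching is
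\[
-12s\int_0^1\frac{\partial\phi}{\partial y_l}\bigl(y(g)+zs\,\mathbf e_l/n\bigr)\,dz .
\]
Assumption \ref{ass:diffuse} therefore holds by Lemma \ref{lem:closure}.

If $\phi$ were zero, each round would reset a uniformly chosen link by a fair coin. By the bounded differences inequality and a union bound, $y$ would stay within $o(1)$ of $\frac12(1-e^{-i/d})(1,1)$ in all rounds $i\le d$, with probability tending to one. This curve keeps a positive distance from the outer disc, so the same is true in our game. Hence $y(G)\in[0.3,0.33]^2$ with probability tending to one. Fix a network $w$ with $y(w)$ in this square, and let $k_l$ be its number of links in $\mathcal M_l$.

Consider the histories that first form the links of $w$ in $\mathcal M_1$, then those in $\mathcal M_2$, and then make no switch. They stay away from the outer disc, so each round has probability $1/(2d)$. Since $k!/d^k\ge e^{-d}$, their total probability is
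\[
2^{-d}\,k_1!\,k_2!\,d^{-k_1-k_2}\ge e^{-3d}.
\]
The same holds with the two sets in the opposite order. The polygonal paths of $y$ in the two cases pass on opposite sides of $y^*$.

Let $\mathcal E$ be the set of histories that visit the inner disc. The game is reversible with weights $e^{u(g)}$, and $u(g^0)=0$. It is therefore at $g$ in a given round with probability at most $e^{u(g)}$. So $\mathcal E$ has probability at most $d\,2^de^{-6d}$.

Among the histories outside $\mathcal E$ that end at $w$, consider the two homotopy classes in $\mathbb R^2\setminus\{y^*\}$ just exhibited. One of them, say $\mathcal A$, has $\mathbb H_w(\mathcal A)\le1/2$. It also satisfies
\[
\mathbb H_w(\mathcal E)/\mathbb H_w(\mathcal A)\le d\,2^de^{-3d}\le e^{-d}.
\]
Take two histories related by a local step, and advance through them together on their common rounds. The two networks never differ in more than $d/1000$ links, so the paths of $y$ stay within $0.002$ of each other. For large $N$, a local chain can therefore leave $\mathcal A$ only by entering $\mathcal E$.

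Start the chain from $\mathbb H_w(\cdot\mid\mathcal A)$. By stationarity, its law at every step is at most $\mathbb H_w/\mathbb H_w(\mathcal A)$. It thus leaves $\mathcal A$ within $e^d/4$ steps with probability at most $1/4$. As $\mathbb H_w(\mathcal A)\le1/2$, the result follows. \qed

\subsection{Proof of Theorem \ref{thm:lik}}\label{app:lik}

The estimate uses $(n+1)B$ passes, each with at most $nB$ runs, so its running time is polynomial.

Treat $Y_{n+1}=1\{|x|=\tau\}$ as one more observation. For $k\le n+1$, let $p_k(y\mid w_{<k})=\mu_k(Y_k=y)$. Let $\hat p_k(y\mid w_{<k})$ be the fraction of the $k$-th batch of passes that are not abandoned and have $Y_k=y$. The law of this batch depends only on $w_{<k}$, and
\begin{equation}\label{eq:sub}
\sum_y\hat p_k(y\mid w_{<k})\le1\qquad\text{for every }w_{<k}.
\end{equation}

An ideal pass is abandoned at stage $j$ with probability at most $(1-p_j)^B\le1/(Bp_j)$. Each fraction has standard deviation at most $1/(2\sqrt B)$. By \eqref{eq:average} and \eqref{eq:pass},
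\begin{equation}\label{eq:onestage}
\bar\E\sum_y\E\,\bigl|\hat p_k(y\mid w_{<k})-p_k(y\mid w_{<k})\bigr|\le2\,\bar\E\,\varepsilon+\frac{8n}B+\frac2{\sqrt B}.
\end{equation}
Evaluating the $j$-th factor at $(w_j\mid w_{<j})$, we have
\[
\Bigl|\prod_{k\le n+1}\hat p_k-\prod_{k\le n+1}p_k\Bigr|\le\sum_{k\le n+1}\Bigl(\prod_{j<k}p_j\Bigr)\,|\hat p_k-p_k|\,\prod_{j>k}\hat p_j .
\]
Take expectations, using the independence of the batches, and sum over $w_1,\dots,w_{n+1}$. In the $k$-th term, summing over $w_{n+1},w_n,\dots,w_{k+1}$ in turn removes the last product, by \eqref{eq:sub}. What remains is bounded by \eqref{eq:onestage}.

Keep only $w_{n+1}=1$, divide by $\chi\ge1/(CN)$, and use \eqref{eq:cap}. The left side of \eqref{eq:L1} is then at most $C(N^5/B+N^3/\sqrt B)$ plus a negligible term. With $B=N^{2K+6}$, this proves \eqref{eq:L1}. The last claim follows because $G=w$ with probability $L(w)$. \qed

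\subsection{Proof of Theorem \ref{thm:post}}\label{app:post}

Partition $\mathbb B$ into equal boxes whose sides are of order $N^{-K-K_0-2}$. A \emph{cell} is such a box together with a value of $\tau$. There are polynomially many cells, and each cell $i$ has prior mass $\pi_i\ge N^{-K_1}$ for a fixed $K_1$.

Moving $\beta$ to the center of its box changes the log probability of any history by at most $C\tau N^{-K-K_0-2}$. It therefore changes the likelihood of any sample by a factor $\exp(O(N^{-K}))$. Let $\mathbf L_i$ be the sample likelihood at the center of cell $i$. The exact posterior is within $CN^{-K}$ of the distribution that gives cell $i$ a weight proportional to $\pi_i\mathbf L_i$ and follows the prior within each cell.

Our algorithm returns this distribution with $\mathbf L_i$ replaced by $\hat{\mathbf L}_i$, the product over the $J$ networks of independent estimates from Theorem \ref{thm:lik}. If all weights vanish, it returns the prior. Let $\zeta$ be the bound in \eqref{eq:L1} for these estimates. Expanding the product and summing over all samples $\mathbf w$ gives
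\[
\sum_{\mathbf w}\E\,|\hat{\mathbf L}_i(\mathbf w)-\mathbf L_i(\mathbf w)|\le(1+\zeta)^J-1 .
\]
The total variation distance between the two normalized vectors of weights is at most
\[
\sum_i\pi_i\,|\hat{\mathbf L}_i(\mathbf w)-\mathbf L_i(\mathbf w)|\Big/\sum_i\pi_i\mathbf L_i(\mathbf w).
\]
Under any value of the parameter, the probability of the sample $\mathbf w$ is at most $CN^{K_1}\sum_i\pi_i\mathbf L_i(\mathbf w)$. The expected distance is therefore at most $CN^{K_1}\{(1+\zeta)^J-1\}$. Applying Theorem \ref{thm:lik} with an exponent of at least $K+K_0+K_1$ makes this at most $CN^{-K}$, and the running time remains polynomial. \qed

\end{document}
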